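# Mixing Boxes and Diamonds in PDL with Visibly Pushdown Programs: One Alternation Is Decidable, Two Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathcal{ALC}_{\mathsf{vpl}}$, the description-logic form of Propositional Dynamic Logic with visibly pushdown programs, every path expression stands under a single quantifier. We determine how far boxes and diamonds can be mixed inside one expression whose parts share a stack. Role names are partitioned once and for all into call, return and internal ones, and models may be infinite.

Concept satisfiability is 3ExpTime-complete with one alternation of quantifiers and $\Sigma^1_1$-complete with two or more. For concepts in negation normal form, a quantifier prefix is decidable exactly when it does not contain $\forall\exists\forall$ as a subsequence. The 3ExpTime bound persists in conjunction with a guarded $\mu$-calculus sentence.

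Our undecidability proof also applies to Visibly Pushdown Fixpoint Logic with Chop, whose satisfiability problem was stated to be 2ExpTime-complete by Bruse and Lange in 2021. We show that it is $\Sigma^1_1$-hard.

## 1. Introduction

Path expressions let an ontology speak about elements at an unbounded distance. Adding regular ones to the description logic $\mathcal{ALC}$ gives Propositional Dynamic Logic (PDL) [FL79], and the search for decidable extensions beyond regular languages is almost as old as PDL itself. Context-free programs make the logic highly undecidable [HPS83], whereas the single language $r^\#s^\#:=\{r^ns^n\mid n\in\mathbb N\}$ does not [KP83]. Löding, Lutz and Serre [LLS07] proved that all visibly pushdown languages [AM09] over one partition of the alphabet can be admitted. The resulting logic $\mathcal{ALC}_{\mathsf{vpl}}$ is 2ExpTime-complete. Bednarczyk [Bed24] showed how fragile this is: nominals, the $\mathsf{Self}$ operator and non-regular conjunctive queries each destroy decidability.

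One direction seemed to remain safe. In $\mathcal{ALC}_{\mathsf{vpl}}$, a call and its matching return are quantified in the same way. The syntax therefore offers no way to say "however many calls are made, it is possible to return from all of them into $C$", that is, $\sqcap_n\forall r^n.\exists s^n.C$. Bruse and Lange [BL21] introduced *Visibly Pushdown Fixpoint Logic with Chop* (vpFLC), in which modalities can be mixed freely, and stated that its satisfiability problem is 2ExpTime-complete. This has since been reported as the frontier of decidability for non-regular program logics [ABL21, Bed24].

**Motivation and contribution.** We show that free mixing is undecidable, and we find out how much of it can be kept. We divide the states of a visibly pushdown automaton between an existential and a universal player. The logic $\mathcal{ALC}^k_{\mathsf{vpl}}$ allows at most $k$ changes of player within each automaton. Automata can be nested to any depth, and their tests are concept literals.

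| Alternations | Concept satisfiability | Reference |
|---|---|---|
| $k=0$ | 2ExpTime-complete | [LLS07] |
| $k=1$ | 3ExpTime-complete | Theorems 4.10 and 5.2 |
| $k\ge2$ | $\Sigma^1_1$-complete | Theorem 3.3 |

Section 3 proves undecidability for the prefix $\forall\exists\forall$. The same reduction shows that vpFLC, with the syntax given in [ABL21, Def. 2], is $\Sigma^1_1$-hard. Hence the upper bound of [BL21] cannot hold. We are not aware of an earlier correction.

Section 4 proves decidability for the prefix $\exists\forall\exists$, even in conjunction with a guarded $\mu$-calculus sentence. This settles all prefixes. It also gives a valid decision procedure for the mixed modalities used to illustrate vpFLC in [Bed24] and to separate it from PDL in [ABL21]. Section 5 proves the matching lower bound.

The closest earlier negative result concerns the visibly pushdown $\mu$-calculus of Alur, Chaudhuri and Madhusudan [ACM06], which has unrestricted alternation and an undecidable satisfiability problem. Our grid adapts the comb-shaped octants of [Bed24, Sec. 5]. Reading programs as games goes back to Parikh [Par85]. From [LLS07] we take the ideas of giving each diamond a private path and of inspecting the stack on side branches.

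## 2. Preliminaries

**Basics.** An interpretation $\mathcal I$ has a non-empty, possibly infinite domain. It interprets concept names as sets and role names as binary relations. The $\mathcal{ALC}$-concepts $\exists a.C$ and $\forall a.C$ are the modal formulas $\langle a\rangle C$ and $[a]C$. We extend this notation to words and languages of role names. A concept is *satisfiable* if it is non-empty in some interpretation. A TBox is a finite set of inclusions $C\sqsubseteq D$. It can be absorbed into a concept by means of $\forall(a_1+\dots+a_m)^*$. Over a finite signature, the *type* $\mathrm{tp}(d)$ is the set of concept names that hold at $d$.

Role names are partitioned into *call*, *return* and *internal* ones. Throughout, $r$ is a call, $s$ is a return and $t$ is internal.

**Alternating programs.** A *program* $\mathcal A$ has a finite set $Q$ of states, an initial state $q_0$, a set $F$ of final states and a finite stack alphabet $\Gamma$. Every non-final state is owned by Eve ($\exists$) or by Adam ($\forall$). A *position* in $\mathcal I$ is a triple $(d,q,\sigma)$ of an element, a state and a stack $\sigma\in\Gamma^*$, whose top is on the right. Transitions leave non-final states only. They allow the following *moves* from $(d,q,\sigma)$, where $e$ is any $a$-successor of $d$.

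- A test $(q,C?,q')$, with $C$ a literal or $\top$, leads to $(d,q',\sigma)$ if $d\in C^{\mathcal I}$.
- A transition $(q,a,q')$ with $a$ internal leads to $(e,q',\sigma)$.
- A transition $(q,a,\gamma,q')$ with $a$ a call and $\gamma\in\Gamma$ leads to $(e,q',\sigma\gamma)$.
- A transition $(q,a,\gamma,q')$ with $a$ a return leads to $(e,q',\sigma')$ if $\gamma\in\Gamma$ and $\sigma=\sigma'\gamma$. If $\gamma$ is the special symbol $\lhd$, it requires $\sigma=\sigma'=\varepsilon$.

A program has the *prefix* $\pi_1\dots\pi_k\in\{\exists,\forall\}^k$ if its non-final states can be split into $k$ possibly empty blocks such that the $j$-th block is owned by $\pi_j$ and no transition leads to an earlier block. We only consider programs that have a prefix.

The concept $\mathcal A.C$ holds at $d$ if Eve wins the following game from $(d,q_0,\varepsilon)$. The owner of the current state chooses the move. A play that reaches a final state at an element $e$ is won by Eve if and only if $e\in C^{\mathcal I}$. A player who gets stuck, or who stays in one block forever, loses.

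Thus Eve wins from a position in one of her blocks if and only if *some* finite sequence of moves leaves the block into a winning position. For Adam's blocks, replace "some" by "every sequence that leaves the block". It follows that $\neg\mathcal A.C$ is equivalent to $\mathcal A'.\neg C$, where $\mathcal A'$ has the owners swapped. It also follows that concepts are invariant under unravelling into trees.

**The logics.** The logic $\mathcal{ALC}^k_{\mathsf{vpl}}$ extends $\mathcal{ALC}$ with $\mathcal A.C$ for all programs that have a prefix of length $k+1$. For $k=0$ this is $\mathcal{ALC}_{\mathsf{vpl}}$, up to negated and trivial tests, which fresh concept names can simulate. A *$\pi$-concept* is built from literals, $\top$ and $\bot$ using $\sqcap$, $\sqcup$ and programs of prefix $\pi$. By pushing negations inwards, every $\mathcal{ALC}^1_{\mathsf{vpl}}$-concept becomes an $\exists\forall\exists$-concept.

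**Example 2.1.** The concept $\Omega(C):=\sqcap_{n\ge1}\forall r^n.\exists s^n.C$ is given by a program of prefix $\forall\exists$. Adam pushes a symbol for each $r$-step, marking the first one, and then hands over. Eve pops along $s$ and finishes when she pops the marked symbol. The dual of $\Omega$ is not expressible in test-free PDL, even with context-free programs [ABL21, Thm. 8].

**The $\mu$-calculus.** A sentence is *guarded* if every fixpoint variable is separated from its binder by a modality. This is no loss of expressive power. Our parity automata are deterministic, and they accept if the largest priority seen infinitely often is even. They read an infinite path $d_0a_0d_1a_1\dots$ as the word $(\mathrm{tp}(d_0),a_0)(\mathrm{tp}(d_1),a_1)\dots$

**Fact 2.2** ([SE89], with determinisation as in [Pit07]). *From a guarded sentence $\varphi$ one can compute in exponential time an $\mathcal{ALC}$-TBox $\mathcal T_\varphi$ of polynomial size, a concept name $B_\varphi$, and a parity automaton $\mathcal D$ with polynomially many priorities, such that the following holds. Call $(\mathcal I,d)$ a* certificate *if $\mathcal I\models\mathcal T_\varphi$, $d\in B_\varphi^{\mathcal I}$, and $\mathcal D$ accepts all infinite paths from $d$. Every certificate satisfies $\varphi$ at $d$. Conversely, the unravelling of a model of $\varphi$ becomes a certificate once fresh concept names are suitably interpreted.*

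The fresh names record true subformulas and the choices made for disjunctions and diamonds. The automaton rejects the paths that carry a $\mu$-trace.

## 3. Negative results I: One choice between two boxes

We reduce from the *recurring tiling problem*, which is $\Sigma^1_1$-complete [Har85]. Its input is a finite set $T$ of tiles, relations $H,V\subseteq T\times T$ and a tile $A_0$. A solution is a map $\xi\colon\mathbb N\times\mathbb N\to T$ such that $(\xi(i,j),\xi(i+1,j))\in H$ and $(\xi(i,j),\xi(i,j+1))\in V$ for all $i,j$, and $\xi(i,0)=A_0$ for infinitely many $i$.

We use the tiles as concept names, together with $\mathrm{Rec}$ and $\mathrm{Row}_k$ for $k\in\mathbb Z_3$. Let $g$ be the word $ts$. The intended model has an $r$-path as its spine. From the $m$-th element of the spine starts a $t$-path, and from its $j$-th element starts a $g^m$-path that spells the first $m$ tiles of row $j$ backwards. Column $i$ is supervised by the $i$-th element of the spine.

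In the following concepts, $\sqcap_{n,j}$ ranges over $n\ge1$ and $j\ge0$.

- **(GRec)** $\exists r^+.\mathrm{Rec}$.
- **(GEx)** $\sqcap_{n,j}\,\forall r^nt^j.\exists g^n.\top$.
- **(GTile)** $\sqcap_{n,j}\,\forall r^nt^jg^n.\bigsqcup_{A\in T}A$.
- **(GRow)** $\sqcap_{n,j}\,\forall r^nt^jg^n.\mathrm{Row}_{j\bmod3}$.
- **(GInit)** $\neg\mathrm{Rec}\sqcup\sqcap_{n\ge1}\forall r^ng^n.A_0$.
- **(GHori)** $\sqcap_{n,j}\,\forall r^{n+1}t^jg^n.(\neg B\sqcup\forall g.\neg A)$, for all $(A,B)\notin H$.
- **(GVerti)** $\sqcap_{n,j}\,\forall r^nt^j.(\forall g^n.D\ \sqcup\ \forall tg^n.D)$, for all $(A,B)\notin V$ and $k\in\mathbb Z_3$, where $D:=(\neg\mathrm{Row}_k\sqcup\neg A)\sqcap(\neg\mathrm{Row}_{k+1}\sqcup\neg B)$.

Let $G$ be their conjunction.

**Lemma 3.1.** *If the tiling problem has a solution, then $\forall r^*.G$ is satisfiable.*

*Proof.* Let $\xi$ be a solution. Take an $r$-path $x_0,x_1,\dots$, and put $x_i$ in $\mathrm{Rec}$ if and only if $\xi(i,0)=A_0$. For each $m\ge1$ add a $t$-path $x_m=y^m_0,y^m_1,\dots$ and elements $z^m_{i,j}$ for $i<m$ and $j\ge0$. Add an $s$-edge from $y^m_{j+1}$ to $z^m_{m-1,j}$. For $0<i<m$, add a $g$-path from $z^m_{i,j}$ to $z^m_{i-1,j}$ through a fresh element. Let $z^m_{i,j}$ satisfy exactly the names $\xi(i,j)$ and $\mathrm{Row}_{j\bmod 3}$.

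The only element reachable from $x_i$ by $r^nt^jg^n$ is $z^{i+n}_{i,j}$. This gives all conjuncts except (GVerti). For the latter, suppose that both $z^m_{i,j}$ and $z^m_{i,j+1}$ violate $D$. Then both $j$ and $j+1$ lie in $\{k,k+1\}$ modulo $3$, so $j\equiv k$. Hence $\xi(i,j)=A$ and $\xi(i,j+1)=B$, which contradicts $(A,B)\notin V$. ∎

**Lemma 3.2.** *If $\forall r^*.G$ is satisfiable, then the tiling problem has a solution.*

*Proof.* By (GRec) there is an $r$-path $x_0,x_1,\dots$ of elements satisfying $G$, infinitely many of which are in $\mathrm{Rec}$. Fix $m\ge1$. By (GEx) at $x_0$, every element that is $t^*$-reachable from $x_m$ starts a $g^m$-path, and in particular has a $t$-successor. Choose a $t$-path $x_m=y_0,y_1,\dots$ and a $g^m$-path from each $y_j$. For $i<m$, let $z_{i,j}$ be the element on the latter path that is reached after $g^{m-i}$.

Then $z_{i,j}$ is reachable from $x_i$ by $r^nt^jg^n$ for $n=m-i$. By (GRow) and (GTile), it satisfies $\mathrm{Row}_{j\bmod3}$ and at least one tile. Pick such a tile as $\xi_m(i,j)$. By (GInit), we can pick $A_0$ whenever $j=0$ and $x_i$ is in $\mathrm{Rec}$.

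For $i+1<m$, (GHori) at $x_i$ with $n=m-i-1$ gives $(\xi_m(i,j),\xi_m(i+1,j))\in H$. Now suppose that $(A,B):=(\xi_m(i,j),\xi_m(i,j+1))$ is not in $V$, and let $k=j\bmod 3$. Then $z_{i,j}$ and $z_{i,j+1}$ both violate $D$. They are reachable from $y_j$ by $g^{m-i}$ and $tg^{m-i}$, respectively. This contradicts (GVerti) at $x_i$.

So $\xi_m$ correctly tiles the first $m$ columns. By compactness, a subsequence of $(\xi_m)$ converges pointwise to a correct tiling $\xi$ of $\mathbb N\times\mathbb N$. We have $\xi(i,0)=A_0$ whenever $x_i$ is in $\mathrm{Rec}$. ∎

**Theorem 3.3.** *Satisfiability is $\Sigma^1_1$-complete for $\forall\exists\forall$-concepts, and for $\mathcal{ALC}^k_{\mathsf{vpl}}$ for every $k\ge2$. Hardness needs only three role names and only one fixed program with two alternations.*

*Proof.* All conjuncts other than (GEx) and (GVerti) quantify over visibly pushdown languages without alternation, and (GEx) has prefix $\forall\exists$. In (GVerti), Adam reads $r^nt^j$, Eve chooses between two trivial tests, and Adam reads $g^n$ or $tg^n$ accordingly. Hardness thus follows from Lemmas 3.1 and 3.2.

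For membership, the blockwise description of winning positions translates each concept into $L_{\omega_1\omega}$. So satisfiable concepts have countable models. On such models, the same description shows that satisfaction of a concept is arithmetical. ∎

We now turn to vpFLC, as defined in [ABL21, Def. 2]. Its formulas are built from literals and fixpoint variables using $\wedge,\vee,\mu,\nu$ and the constructs

$$I,\qquad I;\varphi,\qquad C;R,\qquad C;\varphi;R,\qquad C;R;\varphi,\qquad C;\varphi;R;\varphi'.$$

Here $I$, $C$ and $R$ are modalities $\langle a\rangle$ or $[a]$ for an internal, a call and a return role name $a$, respectively. The semantics is that of [MO99]. A formula denotes a monotone function on sets of elements. Literals are constant functions, modalities have their usual meaning, and ";" is composition. The connectives act pointwise, and fixpoints are taken in the lattice of monotone functions. A formula holds at the elements obtained by applying it to the whole domain. We let ";" bind more tightly than $\wedge$ and $\vee$.

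**Lemma 3.4.** *A vpFLC-formula equivalent to $\forall r^*.G$ can be computed from the tiling instance.*

*Proof.* For closed formulas $\psi$ and $\varphi$, put
$$\mathrm{Col}(\psi,\varphi):=[r];\big(\nu X.\,\psi\wedge[r];X;[s];[t]\big);[s];\varphi .$$
Boxes commute with intersections, so the fixpoint is the intersection of its finite approximants. It therefore maps a set $P$ to $\bigcap_{n\ge0}[r]^n\psi(([s][t])^nP)$. Writing $[g]$ for $[t][s]$, we obtain
$$\mathrm{Col}(\psi,\varphi)(P)=\bigcap_{n\ge1}[r]^n\,\psi\big([s][g]^{n-1}\varphi(P)\big).$$
We use the following instances of $\psi$, where $[t]^k;$ stands for $k$ copies of "$[t];$".

| Formula | Value on $P$ |
|---|---|
| $\psi_*:=\nu Z.\,[t]\wedge[t];Z$ | $\bigcap_j[t]^j[t]P$ |
| $\psi_k:=[t]^k;(\nu Z.\,[t]\wedge[t];[t];[t];Z)$ for $k=0,1,2$ | $\bigcap_{j\equiv k\ (\mathrm{mod}\ 3)}[t]^j[t]P$ |
| $\psi_\vee:=\nu Z.\,([t]\vee[t];[t])\wedge[t];Z$ | $\bigcap_j[t]^j([t]P\cup[t][t]P)$ |

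In each case the last $[t]$ completes $[s][g]^{n-1}$ to $[g]^n$. Hence the conjuncts of $G$ are expressed as follows.

- (GTile) by $\mathrm{Col}(\psi_*,\bigvee_{A\in T}A)$.
- (GRow) by $\bigwedge_k\mathrm{Col}(\psi_k,\mathrm{Row}_k)$.
- (GInit) by $\neg\mathrm{Rec}\vee\mathrm{Col}([t],A_0)$.
- (GHori) by $[r];\mathrm{Col}(\psi_*,\neg B\vee[t]);[s];\neg A$.
- (GVerti) by $\mathrm{Col}(\psi_\vee,D)$.
- (GEx) by $[r];\big(\nu X.\,(\nu Z.\,\langle t\rangle\wedge[t];Z)\wedge[r];X;\langle s\rangle;\langle t\rangle\big);\langle s\rangle;(\mathrm{Rec}\vee\neg\mathrm{Rec})$, by the same computation as for $\mathrm{Col}$.
- (GRec) by $\mu Y.\,\langle r\rangle;(\mathrm{Rec}\vee Y);\langle s\rangle$. All approximants are constant functions, so the final $\langle s\rangle$ has no effect.

Their conjunction $\Phi$ denotes a constant function. Thus $\nu U.\,\Phi\wedge[r];U;[s]$ expresses $\forall r^*.G$. All these formulas conform to the grammar above. ∎

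**Theorem 3.5.** *Satisfiability of vpFLC is $\Sigma^1_1$-hard, already with one call, one return and one internal role name.*

We have not tried to locate the faulty step in [BL21]. The reason for decidability offered in [ABL21] is that pending continuations grow and shrink in lockstep. They do so in our reduction as well. However, at $y^m_j$ there are $m$ different continuations behind the same disjunction, and each needs its own choice of a disjunct.

## 4. Positive results: The prefix $\exists\forall\exists$

With the prefix $\exists\forall\exists$, Adam can still bring unboundedly many stacks to one element, and Eve must answer each of them separately. Her answers, however, are never handed back to him. We exploit this by encoding all of Adam's stacks in a single stack of finite graphs. Satisfiability then becomes a game on such encodings, which we reduce to a pushdown game.

We begin with a normal form.

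**Definition 4.1.** A *specification* over a finite signature consists of:

- a set of *admissible* types, some of which are *initial*;
- a program with prefix $\exists\forall\exists$ and blocks $Q_1,Q_2,Q_3$, in which Eve wins whenever a final state is reached;
- a set $\mathrm{Init}(\tau)$ of states for every type $\tau$;
- a parity automaton $\mathcal D$ with initial state $z_0$;
- a map $\kappa\colon Q\to\{0,*\}$ that is $0$ on all sets $\mathrm{Init}(\tau)$ and tracks emptiness of the stack. That is, along any moves starting from some $(d,q,\varepsilon)$ with $\kappa(q)=0$, the state has value $0$ exactly when the stack is empty.

A pair $(\mathcal I,d_0)$ is a *model* if the following conditions hold.

- **(MType)** All elements have admissible types, and $d_0$ has an initial one.
- **(MWin)** Eve wins from $(d,q,\varepsilon)$ for all $d$ and all $q\in\mathrm{Init}(\mathrm{tp}(d))$.
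- **(MPath)** $\mathcal D$ accepts all infinite paths from $d_0$.

**Lemma 4.2.** *Given an $\exists\forall\exists$-concept $C$ and a guarded sentence $\varphi$, one can compute in exponential time a specification that has a model if and only if $C$ and $\varphi$ are satisfiable at a common element. It has polynomially many concept names, program states, stack symbols and priorities.*

*Proof.* Take $\mathcal T_\varphi$, $B_\varphi$ and $\mathcal D$ from Fact 2.2. Write $\mathcal T_\varphi$ as one concept $E$ in negation normal form that must hold everywhere. Introduce a name $A_D$ for each subconcept $D$ of $C$ and $E$.

A type is admissible if it contains $A_E$ and respects the Boolean structure. The latter means that whenever it contains $A_D$ and $D$ does not start with a program, it satisfies $D$ with the arguments of $\sqcap$ or $\sqcup$ replaced by their names. It is initial if it also contains $A_C$ and $B_\varphi$.

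The program is the disjoint union of one copy of $\mathcal A$ for each subconcept $\mathcal A.D$. The former final states of this copy are moved to $Q_3$. They receive a single transition, which tests $A_D$ and enters a new final state. The initial state of the copy belongs to $\mathrm{Init}(\tau)$ if $A_{\mathcal A.D}\in\tau$. To obtain $\kappa$, add a bit to the states and save its old value with every pushed symbol.

All constructors are monotone, so in a model each $A_D$ is contained in $D$. A model is therefore a certificate satisfying $C$. Conversely, unravel a common model of $C$ and $\varphi$, make it a certificate, and interpret each $A_D$ as $D$. ∎

Fix a specification. We next describe the encoding of stacks. Let $N:=Q\cup\{0,*\}$. A *layer* is a subset of $N\times\Gamma\times(N\setminus\{0\})$. For a finite sequence $u$ of layers, let $u^-$ be $u$ without its last layer, with $\varepsilon^-:=\varepsilon$. Let $\mathrm{top}(u)$ consist of the triples of the last layer, if there is one, together with $(0,\lhd,0)$.

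Each $n\in N$ names a set of stacks. Put $\mathrm{St}_u(0):=\{\varepsilon\}$. For $n\ne0$, put $\mathrm{St}_\varepsilon(n):=\emptyset$ and $\mathrm{St}_{u\ell}(n):=\bigcup_{(m,\gamma,n)\in\ell}\mathrm{St}_u(m)\gamma$. Reading $\lhd$ as the empty word, we have in all cases
$$\mathrm{St}_u(n)=\bigcup_{(m,\gamma,n)\in\mathrm{top}(u)}\mathrm{St}_{u^-}(m)\,\gamma.\tag{1}$$

**Definition 4.3.** A *head* is a triple $h=(\tau,c,z)$ of an admissible type, a set $c\subseteq N\times Q$ and a state of $\mathcal D$, subject to three conditions.

- **(HInit)** $(0,q)\in c$ for all $q\in\mathrm{Init}(\tau)$.
- **(HTest)** If $(n,q)\in c$, $q\in Q_2$, and $(q,C?,q')$ is a test that $\tau$ passes, then $(n,q')\in c$.
- **(HFresh)** If $(n,q)\in c$ and $q\in Q_1$, then $n=\kappa(q)=0$.

A *site* is a pair $x=(h,u)$ of a head and a sequence of layers. It *promises* the pairs $(q,\sigma)$ such that $(n,q)\in c$ and $\sigma\in\mathrm{St}_u(n)$ for some $n$. It is *initial* if $\tau$ is initial, $z=z_0$ and $u=\varepsilon$.

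The interpretation $\mathcal U$ has all sites as elements, each with its type $\tau$. It has an $a$-edge from $((\tau,c,z),u)$ to $((\tau',c',z'),u')$ if $\mathcal D$ passes from $z$ to $z'$ on $(\tau,a)$ and the appropriate condition below holds. In these conditions, $(n,q)$ ranges over the pairs in $c$ with $q\in Q_2$.

- **(EInt)** For internal $a$: $u'=u$, and $(n,q')\in c'$ for all transitions $(q,a,q')$.
- **(ECall)** For a call $a$: $u'=u\ell$ for a layer $\ell$, and $(n,\gamma,q')\in\ell$ and $(q',q')\in c'$ for all transitions $(q,a,\gamma,q')$.
- **(ERet)** For a return $a$: $u'=u^-$, and $(m,q')\in c'$ for all transitions $(q,a,\gamma,q')$ and all $(m,\gamma,n)\in\mathrm{top}(u)$.

A promise stands for the claim that Eve wins. The edges are designed so that Adam cannot escape from the promised positions. Eve's moves need a separate treatment.

**Definition 4.4.** A *demand* of a site $x$ is a promise $(q,\sigma)$ of $x$ with $q\in Q_1\cup Q_3$. A *walk* for it is a finite sequence of Eve's moves in $\mathcal U$ that starts from $(x,q,\sigma)$ and satisfies two conditions.

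- **(WRec)** If a call transition $(q_1,a,\gamma,q_2)$ with $q_1\in Q_1$ is used along an edge that appends the layer $\ell$, then $(\kappa(q_1),\gamma,*)\in\ell$.
- **(WEnd)** The last state $q'$ is final, or else $q'\in Q_2$ and the head of the last site contains $(\kappa(q'),q')$.

**Lemma 4.5.** *(a) If $x$ promises $(q,\sigma)$ with $q\in Q_2$, and a move in $\mathcal U$ leads from $(x,q,\sigma)$ to $(x',q',\sigma')$, then $x'$ promises $(q',\sigma')$.*

*(b) If a walk ends in $(x',q',\sigma')$ with $q'\in Q_2$, then $x'$ promises $(q',\sigma')$.*

*Proof.* (a) Let $(n,q)\in c$ and $\sigma\in\mathrm{St}_u(n)$. Tests, internal moves and calls are covered by (HTest), (EInt) and (ECall). For a return, use (1) to write $\sigma=\sigma_0\gamma$ with $(m,\gamma,n)\in\mathrm{top}(u)$ and $\sigma_0\in\mathrm{St}_{u^-}(m)$. Here $\gamma=\lhd$ exactly when $\sigma$ is empty. So the transition used carries the symbol $\gamma$, and $\sigma'=\sigma_0$. Now (ERet) applies.

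(b) All moves of the walk start in $Q_1$. By (HFresh), the walk begins with an empty stack, and $\kappa$ is accurate throughout. Whenever the current stack is $\gamma_1\dots\gamma_k$, the last $k$ layers are those appended by the $k$ pending calls of the walk. By (WRec) they contain, respectively,
$$(0,\gamma_1,*),\ (*,\gamma_2,*),\ \dots,\ (*,\gamma_k,*).\tag{2}$$
Hence $\sigma'\in\mathrm{St}_{u'}(\kappa(q'))$, where $u'$ is the layer sequence of $x'$. The claim follows from (WEnd). ∎

Part (b) is where the prefix matters. A walk that returns control to Adam starts with an empty stack, so it can record its entire stack in layers of its own.

The *walk game* is played in rounds. At a site $x$, Adam picks a demand, Eve picks a walk for it, and Adam picks a position on that walk. The next round starts at the site of this position. A player who cannot pick loses. The *priority of a round* is the largest priority of a $\mathcal D$-state among the sites entered along edges up to the chosen position. It is $0$ if no edge was traversed. Eve wins an infinite play if the largest priority of infinitely many rounds is even.

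**Lemma 4.6.** *If Eve wins the walk game from an initial site, then the specification has a model.*

*Proof.* Fix a winning strategy. We build a tree $\mathcal J$ in which each element $y$ is associated with a finite play that follows the strategy. This play ends at a site $x(y)$, whose type $y$ inherits. The root is associated with the initial site.

For every element $y$ and every demand of $x(y)$, consider the walk that the strategy prescribes. Say that it traverses $k$ edges. Attach to $y$ a fresh path $y,y_1,\dots,y_k$ with the same role names. Associate with $y_i$ the play of $y$ extended by this round, with Adam stopping just after the $i$-th edge. The map $y\mapsto x(y)$ preserves types and edges, so (MType) holds.

An infinite path from the root splits into non-empty initial segments of attached paths. These segments are the rounds of a play that follows the strategy. The $z$-components along the path form the run of $\mathcal D$. This gives (MPath).

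We claim that Eve wins from $(y,q,\sigma)$ in $\mathcal J$ whenever $x(y)$ promises $(q,\sigma)$. This is trivial for $q\in F$. For $q\in Q_3$, she follows the attached walk, which must end in $F$. For $q\in Q_2$, Adam's moves project to $\mathcal U$. By Lemma 4.5(a), he can leave $Q_2$ only into a promised position with a state in $Q_3\cup F$. For $q\in Q_1$, she follows the attached walk, which ends in $F$ or, by Lemma 4.5(b), in a promised position with a state in $Q_2$. The claim and (HInit) give (MWin). ∎

**Lemma 4.7.** *If the specification has a model, then Eve wins the walk game from an initial site.*

*Proof.* Let $(\mathcal I,d_0)$ be a model. For an element $d$ and a layer sequence $u$, let $c(d,u)$ consist of all pairs $(n,q)$ permitted by (HFresh) such that Eve wins from $(d,q,\sigma)$ for every $\sigma\in\mathrm{St}_u(n)$. Adam's moves preserve winning positions and never enter $Q_1$. Together with (MType) and (MWin), this shows that $(\mathrm{tp}(d),c(d,u),z)$ is a head for every $z$. We say that the site with this head and the sequence $u$ *represents* $d$.

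Edges of $\mathcal I$ can be lifted. Suppose that $x$, with layer sequence $u$, represents $d$, and that $e$ is an $a$-successor of $d$. Then $\mathcal U$ has an $a$-edge from $x$ to a site that represents $e$:

- For internal $a$, (EInt) holds because Adam's moves preserve winning positions.
- For a return $a$, (ERet) holds for the same reason. Indeed, by (1), if $(m,\gamma,n)\in\mathrm{top}(u)$ and $\sigma_0\in\mathrm{St}_{u^-}(m)$, then $\sigma_0\gamma\in\mathrm{St}_u(n)$.
- For a call $a$, let $\ell$ consist of exactly the triples that (ECall) requires, together with any triples ending in $*$ that we wish to add. If $\sigma'\in\mathrm{St}_{u\ell}(q')$ for a state $q'$, then $(e,q',\sigma')$ results from a move of Adam from a winning position at $d$. Hence the pairs $(q',q')$ required by (ECall) belong to $c(e,u\ell)$.

Eve starts at the initial site that represents $d_0$. She maintains that the current site represents some element $d$. Given a demand $(q,\sigma)$, she wins from $(d,q,\sigma)$ in $\mathcal I$. So a finite sequence of her moves leads to a winning position $(e,q',\sigma')$ with $q'\in F\cup Q_2$. She lifts this sequence edge by edge, adding to each new layer only the triple that (WRec) asks for, if any.

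If $q'\in Q_2$, then the triples (2) are the only ones ending in $*$ in their layers. Thus $\mathrm{St}_{u'}(\kappa(q'))=\{\sigma'\}$ for the last layer sequence $u'$, and so $(\kappa(q'),q')\in c(e,u')$. The lifted sequence is therefore a walk, and all its sites represent elements.

Every resulting play traces a path of $\mathcal I$ from $d_0$. If the path is infinite, Eve wins by (MPath). Otherwise, either Adam runs out of demands or almost all rounds have priority $0$. ∎

It remains to solve the walk game. It is not a pushdown game, since Adam chooses an entire stack $\sigma$ before Eve answers. We let him reveal $\sigma$ from the top, one symbol at a time. Meanwhile Eve keeps the *set* of all options that she may still need.

A *control* is either a triple $p=(h,q,i)$, where $i$ is the priority of the round so far, or the symbol $\checkmark$. Edges of $\mathcal U$ depend only on the two heads and on the layer that is appended or removed. So walks are described by three kinds of steps between controls, each of which updates $i$ as in the walk game.

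- $p\xrightarrow{\text{stay}}p'$ if Eve has a test or an internal move from $p$ to $p'$, or if $p$ satisfies (WEnd) and $p'=\checkmark$.
- $p\xrightarrow{\text{push}(\ell,\gamma)}p'$ if Eve has a call move that appends $\ell$, pushes $\gamma$ and obeys (WRec).
- $p\xrightarrow{\text{pop}(T,\gamma)}p'$ if Eve has a return move with the symbol $\gamma\in\Gamma\cup\{\lhd\}$ from a site with $\mathrm{top}(u)=T$. We also allow every such step from $\checkmark$ to $\checkmark$.

A *run* is a sequence of triples $(p,u,\sigma)$ linked by these steps, with $u$ and $\sigma$ changing as in the corresponding moves. Walks for a demand $(q,\sigma)$ of $(h,u)$ correspond to runs from $((h,q,0),u,\sigma)$ to $\checkmark$. A run is *balanced* if its pushes and pops match like brackets.

A *checkpoint* is a triple $(h,i,u)$, representing the outcome of a round. Given a set $Y$ of checkpoints, the control $(h,q,i)$ is *safe at $u$* if $(h,i,u)\in Y$. The control $\checkmark$ is always safe. A run is safe if all its controls are safe at their layer sequences.

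Consider the following rules for assertions $\mathrm{Ok}_{h,i}(u)$, $S_{p,p'}(u)$ and $V_{n,R}(u)$, where $R$ is a set of controls. The premise $\mathrm{Safe}_p(u)$ stands for $\mathrm{Ok}_{h,i}(u)$ if $p=(h,q,i)$, and it is omitted if $p=\checkmark$.

- **(R1)** $\mathrm{Ok}_{h,i}(u)\ \leftarrow\ V_{n,\{(h,q,0)\}}(u)$ for all pairs $(n,q)$ in $h$ with $q\in Q_1\cup Q_3$.
- **(R2)** $S_{p,p}(u)\ \leftarrow\ \mathrm{Safe}_p(u)$.
- **(R3)** $S_{p,p'}(u)\ \leftarrow\ \mathrm{Safe}_p(u),\ S_{p_1,p'}(u)$, provided that $p\xrightarrow{\text{stay}}p_1$.
- **(R4)** $S_{p,p'}(u)\ \leftarrow\ \mathrm{Safe}_p(u),\ S_{p_1,p_2}(u\ell),\ S_{p_3,p'}(u)$, provided that $p\xrightarrow{\text{push}(\ell,\gamma)}p_1$ and $p_2\xrightarrow{\text{pop}(\mathrm{top}(u\ell),\gamma)}p_3$.
- **(R5)** $V_{n,R}(u)$ holds without premises, provided that $\checkmark\in R$.
- **(R6)** $V_{n,R}(u)\ \leftarrow\ S_{p,p'}(u),\ V_{n,R\cup\{p'\}}(u)$, provided that $p\in R$.
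- **(R7)** $V_{n,R}(u)\ \leftarrow\ \mathrm{Safe}_p(u)$ for all $p\in R_0$, and $V_{m,R_0[\gamma]}(u^-)$ for all $(m,\gamma,n)\in\mathrm{top}(u)$. Here $R_0\subseteq R$, and $R_0[\gamma]$ is the set of $\text{pop}(\mathrm{top}(u),\gamma)$-successors of controls in $R_0$.

**Lemma 4.8.** *Fix $Y$, and take $\mathrm{Ok}_{h,i}(u)$ as an axiom exactly when $(h,i,u)\in Y$. Then $V_{n,R}(u)$ has a finite derivation by (R2)–(R7) if and only if for every $\sigma\in\mathrm{St}_u(n)$ there is a safe run from $(p,u,\sigma)$ to $\checkmark$ for some $p\in R$.*

*Proof.* Rules (R2)–(R4) are the usual decomposition of balanced runs. So $S_{p,p'}(u)$ is derivable if and only if there is a safe balanced run from $p$ to $p'$ at $u$. Such a run does not depend on $\sigma$.

The "only if" direction is an induction on derivations. Rule (R5) is trivial. For (R6), prefix a run that starts from $p'$ with the balanced run from $p$. For (R7), decompose $\sigma$ by (1), and prefix the run given by the induction hypothesis with a pop step.

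For the "if" direction, let $R'$ consist of $R$ and all $p'$ such that $S_{p,p'}(u)$ is derivable for some $p\in R$. By (R6), it suffices to derive $V_{n,R'}(u)$. If $\checkmark\in R'$, apply (R5).

Otherwise, each of the assumed runs contains a pop that matches no earlier push. If it did not, then pops from $\checkmark$ to $\checkmark$ would complete it to a balanced run, giving $\checkmark\in R'$. The part before the first unmatched pop is balanced. It therefore ends in the set $R_0$ of those controls of $R'$ that are safe at $u$. By (1), the parts after that pop show that the condition of the lemma holds for every premise $V_{m,R_0[\gamma]}(u^-)$ of (R7).

If $u\ne\varepsilon$, these premises are derivable by induction on $|u|$. If $u=\varepsilon$ and $n\ne0$, there are no such premises. If $u=\varepsilon$ and $n=0$, the only stack is $\varepsilon$, and we use induction on the length of its run. ∎

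**Lemma 4.9.** *For the specifications of Lemma 4.2, one can decide in triply exponential time whether Eve wins the walk game from an initial site.*

*Proof.* Consider the game on assertions in which Eve picks a rule with the current assertion as its conclusion, and Adam picks one of its premises. A player who cannot pick loses. Give $\mathrm{Ok}_{h,i}(u)$ the priority $i+2$, and give all other positions the priority $1$. Eve then loses every infinite play that visits only finitely many $\mathrm{Ok}$-positions.

For every set $Y$ of checkpoints, the following statements are equivalent.

1. From $\mathrm{Ok}_{h,i}(u)$, Eve can force the play to end with her win or to reach its next $\mathrm{Ok}$-position inside $Y$.
2. Every demand of $(h,u)$ has a walk all of whose checkpoints lie in $Y$.

Indeed, Adam's choices are finite, so by König's lemma the first statement says that all premises of (R1) have finite derivations. Lemma 4.8 then gives the equivalence.

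Winning strategies can now be transferred between the two games round by round. Let $Y$ be the set of checkpoints that the given strategy may produce next, and force $Y$ in the other game. The two plays then pass through the same checkpoints and have the same winner.

The game on assertions is a pushdown parity game with stack $u$. Such games are solvable in time exponential in the size of their description [Wal01]. There are exponentially many heads, layers and controls, so the description has doubly exponential size. There are exponentially many initial sites to try. ∎

Lemmas 4.2, 4.6, 4.7 and 4.9 give the main result of this section.

**Theorem 4.10.** *It is decidable in 3ExpTime whether an $\exists\forall\exists$-concept and a guarded $\mu$-calculus sentence are satisfiable at a common element. In particular, concept satisfiability for $\mathcal{ALC}^1_{\mathsf{vpl}}$ is in 3ExpTime.*

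A prefix that avoids the subsequence $\forall\exists\forall$ lies in $\exists^*\forall^*\exists^*$, and adjacent blocks with the same owner can be merged. Together with Theorem 3.3, this yields the classification.

**Corollary 4.11.** *Satisfiability of $\pi$-concepts is $\Sigma^1_1$-complete if $\forall\exists\forall$ is a subsequence of $\pi$. It is in 3ExpTime otherwise.*

## 5. Negative results II: One alternation costs an exponential

We show that the concept $\Omega$ of Example 2.1 accounts for the third exponential.

An *alternating queue machine* $M$ has existential and universal states, an existential initial state, and transitions $(z,b,b',z')$. A configuration consists of a state and a queue of exactly $L$ symbols, all of which are initially blank. The transition applies in state $z$ if $b$ is at the front. It *reads* and removes $b$, appends $b'$, and enters $z'$. We require that every universal state has a transition for every symbol. The machine *survives* if some set of configurations contains the initial one, a successor of each of its existential members, and all successors of its universal members.

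Given $M$ and a number $k$ in unary, deciding survival for $L=2^{2^k}$ is 3ExpTime-hard. Indeed, 3ExpTime equals alternating doubly exponential space [CKS81]. A queue machine simulates a halting alternating Turing machine by writing the input and an end marker in its first pass over the queue, and then spending one pass on each step. It gets stuck upon rejection and rotates the queue forever upon acceptance.

We encode computations along $r$-paths from a root. Every element carries a *letter*, written in binary with concept names. A letter consists of an index below $2^k$, two bits called *bit* and *carry*, and a transition of $M$. The root is in $\mathrm{Main}$ and has index $0$. We impose the following local rules.

- **(QIdx)** Every element of $\mathrm{Main}$ has an $r$-successor. All its $r$-successors are in $\mathrm{Main}$ and have the next index modulo $2^k$. Thus paths from the root split into *blocks* of $2^k$ elements. The transition is constant within a block. The bits of a block, least significant first, form its *address*.
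- **(QCarry)** The carry is $1$ at index $0$. Elsewhere it is the conjunction of the previous bit and carry. A block *overflows* if its last bit and carry are both $1$.
- **(QStart)** The first block has address $0$, and its transition starts in the initial state. All blocks up to and including the first overflowing one read the blank.
- **(QStep)** The transition of every later block starts in the state where the previous one ends. If this state is universal, then all transitions from it that read the same symbol occur at $r$-successors of the last element of the previous block.

With two auxiliary flags for (QStart), these rules are expressed by an $\mathcal{ALC}$-TBox and a root concept of polynomial size. Two further conditions must hold for every factor $w_0\dots w_m$, $m\ge1$, of the sequence of letters along a path.

- **(QInc)** If $m=2^k$, then the bit of $w_m$ is the exclusive or of the bit and the carry of $w_0$.
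- **(QCopy)** Suppose that the factor consists of complete blocks, that exactly one block other than the last overflows, and that the first and last blocks have the same address. Then the last block reads the symbol that the first one appends.

By (QInc), block $j$ has address $j\bmod L$. Then (QCopy) says precisely that block $j+L$ reads what block $j$ appends. So a path satisfying all the conditions spells a computation of $M$.

A nondeterministic algorithm with polynomially many bits of memory can verify both conditions while reading $w_m\dots w_0$ once. It remembers $w_m$, counts the length until it exceeds $2^k+1$, and counts overflows up to two. To certify that two addresses *differ*, it guesses an index and compares the bits at its first and last occurrences. The one-step relation of the algorithm and its acceptance test are given by Boolean circuits of polynomial size.

We let every element also carry a memory content, and we add three axioms.

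- **(QMirror)** $\mathrm{Main}\sqcap B\sqsubseteq\forall r^\#s^\#.B$ for every literal $B$ over the names that encode letters.
- **(QRun)** Elements of $\mathrm{Main}$ carry the initial memory. For every $s$-edge $(d,e)$, the algorithm can pass from the memory of $d$ to that of $e$ by reading the letter of $d$. The name $\mathrm{Acc}$ holds only where the algorithm, with the given memory, accepts on reading the given letter as its last one.
- **(QCheck)** $\mathrm{Main}\sqsubseteq\Omega(\mathrm{Acc})$.

To express (QRun) in $\mathcal{ALC}$, copy the letter and memory of an element to auxiliary names at its $s$-successors, and use one name for each gate of the circuits. Let $C_M$ be the root concept with all axioms absorbed by $\forall(r+s)^*$. It can be computed in polynomial time.

**Lemma 5.1.** *The concept $C_M$ is satisfiable if and only if $M$ survives.*

*Proof.* Take a model, and let $y_0,\dots,y_m$, with $m\ge1$, be part of an $r$-path from the root. By (QCheck) at $y_0$, there is an $s$-path $y_m=e_0,\dots,e_m$ that ends in $\mathrm{Acc}$. By (QMirror) at $y_{m-i}$, the element $e_i$ carries the letter of $y_{m-i}$. By (QRun), the algorithm accepts the reversed factor. Hence (QInc) and (QCopy) hold, and all $r$-paths from the root spell computations. By (QIdx) and (QStep), the configurations of these computations witness survival.

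Conversely, suppose that $M$ survives. Build an $r$-tree of correctly addressed blocks that stays within the witnessing set. Follow one transition in existential configurations and all applicable transitions in universal ones. For every node $y$ and every $m\ge1$ not exceeding its depth, attach to $y$ a fresh $s$-path of length $m$. Label this path with the letters of the $m$ nearest ancestors of $y$, in reverse order, and with an accepting run of the algorithm. Put its last element in $\mathrm{Acc}$. The fresh elements are outside $\mathrm{Main}$ and have no $r$-successors. Every element has at most one $s$-predecessor, so the auxiliary names can be interpreted as intended. All axioms hold. ∎

**Theorem 5.2.** *Concept satisfiability for $\mathcal{ALC}^1_{\mathsf{vpl}}$ is 3ExpTime-complete. Hardness holds with two role names, and with $\forall r^\#s^\#$ and $\Omega$ as the only non-regular constructors.*

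## 6. Conclusions

We classified the quantifier prefixes that can be placed on a visibly pushdown program while keeping concept satisfiability decidable. The only obstacle is an existential choice between two universal phases that share a stack. This obstacle is present in vpFLC, which is therefore undecidable. Without it, satisfiability is in 3ExpTime, and this bound is tight already for one alternation. We leave the following questions open.

- Theorem 4.10 does not allow a fixpoint variable to occur inside the argument of a program. Is the $\mu$-calculus decidable when programs with one alternation may be used without this restriction? The difficulty is that a trace can then pass through infinitely many walks, each belonging to a different stack.
- Corollary 4.11 classifies prefixes rather than individual programs. Which single programs with two alternations can be added to $\mathcal{ALC}_{\mathsf{vpl}}$ without losing decidability?
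- Entailment of positive regular path queries over $\mathcal{ALC}_{\mathsf{vpl}}$-TBoxes is 2ExpTime-complete [Bed24]. What is its status for $\mathcal{ALC}^1_{\mathsf{vpl}}$?
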